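# Generalized Dantzig Selectors and the Convex Barrier: The Role of Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression with Gaussian design and $n/p\to\delta$, the error of least squares with a convex penalty is limited by the convex barrier of Celentano and Montanari. We determine whether this barrier also limits Dantzig selectors, which minimize a norm subject to a norm constraint on $X^T(y-X\theta)$. The answer depends on symmetry. If both norms are invariant under permutations and sign changes, then for every $\delta\ne1$ all solutions stay strictly above the barrier. This holds simultaneously for all such norms and all constraint levels, even those chosen with knowledge of the data and the true parameter. Without symmetry the barrier fails: for every non-degenerate finitely supported prior and large $\delta$, an explicit second-order cone program of the same form beats it by a factor of order $\log\delta$. The lower bound rests on a two-dimensional Gaussian description of the primal and dual solutions.

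## 1 Introduction

The Dantzig Selector (DS) [8] and the Lasso are the two classical convex programs for sparse regression, and their relative merit has been debated since the DS appeared [13, 19]. They satisfy parallel oracle inequalities [7] and coincide for some designs [15]. Their fixed-dimension limit laws differ [12], and the simulations of [13] favor the Lasso. The DS has since been extended to arbitrary norms [11], including the $k$-support norm [1] and the sorted $L_1$ norm [18]. Error bounds that hold up to constants cannot decide whether any of these estimators improves on penalized least squares.

We study the model $y=X\theta^*+w$, where $X\in\mathbb R^{n\times p}$ has i.i.d. $N(0,1/n)$ entries, $w\sim N(0,\sigma^2I_n)$ with $\sigma>0$, and $n/p\to\delta\in(0,\infty)$. The entries of $\theta^*$ are i.i.d. from a law $\pi$ that has finite variance and is not a point mass. The three objects $X,w,\theta^*$ are independent. Given norms $\mathcal R,\mathcal S$ and $\lambda\ge0$, a Generalized Dantzig Selector (GDS) is any

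$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \mathcal R(\theta)\quad\text{s.t.}\quad \mathcal S\big(X^T(y-X\theta)\big)\le\lambda .\tag{1}$$

The estimator of [11] takes $\mathcal S$ to be the dual norm of $\mathcal R$. By *error* we mean $\|\hat\theta-\theta^*\|^2/p$.

For least squares with a convex penalty, Celentano and Montanari [10] identified a lower limit $E_*$ on the error. It is called the convex barrier, and it can be far above the Bayes risk. To our knowledge, it has been open whether a program of the form (1) can cross it. The usual exact analyses [3, 20] do not apply directly, because the Lagrangian of (1) contains $\langle Xv,X\theta\rangle$. Here $X$ acts on both a minimizing and a maximizing variable, whereas the convex Gaussian min-max theorem and its matrix extension [21] place these variables on opposite sides of $X$.

We answer the question in two parts. Call a norm *symmetric* if it is invariant under permutations and sign changes of the coordinates. For $\delta\ne1$, we show that every GDS with symmetric norms has error at least $E_*+\kappa$, where $\kappa>0$ depends only on $(\pi,\delta,\sigma)$. The bound holds on a single event for all norms, all $\lambda$ and all solutions. It needs no strong convexity, uniqueness or Gaussian width assumption.

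We then show that symmetry cannot be dropped. Norms that couple the coordinates in small blocks achieve error $O(E_*/\log\delta)$, although the prior has no block structure. So convex programs of the form (1) can outperform every convex penalized least squares estimator by an arbitrarily large factor.

Section 2 gives the Gaussian description and the lower bound. Section 3 presents the block construction, and Section 4 concludes. Proofs are in the appendices.

## 2 General Characterization and Statistical Lower Bounds

We write $A=X^TX$, and $\|\cdot\|$ is the Euclidean or operator norm. "With high probability" (w.h.p.) means with probability tending to one. In this section we condition on $\theta^*$, and use only that its empirical law and second moment converge to those of $\pi$.

### 2.1 The Convex Barrier

Let $\Theta\sim\pi$ and $Z\sim N(0,\tau^2)$ be independent, and put $Y=\Theta+Z$. Define

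$$m(\tau)=\inf_f\ \mathbb E\big(\operatorname{prox}_f(Y)-\Theta\big)^2,$$

where $f$ ranges over closed proper convex functions on $\mathbb R$. Scalar proximal operators are exactly the nondecreasing 1-Lipschitz maps.

**Lemma 1.**

*(a) There is a nondecreasing $\psi=\psi_\tau$, with $y-\psi(y)$ strictly increasing, such that $m(\tau)=\mathbb E(Z-\psi(Y))^2$ and $\mathbb E[(Z-\psi(Y))\psi(Y)]=0$.*

*(b) Let $\rho=\varphi(Y,Z)\in L^2$, where $\varphi$ is Borel, nondecreasing in its first argument and nonincreasing in its second. Then*

$$\mathbb E(Z-\rho)^2\ge m(\tau)+\mathbb E(\rho-\psi(Y))^2 .$$

*(c) We have $0<m(\tau)<\min(\tau^2,\mathbb E\Theta^2)$, and $m(\tau)/\tau^2$ is nonincreasing. The equation $\tau^2=\sigma^2+m(\tau)/\delta$ has a unique positive solution $\tau_*$. Moreover, $\tau^2\ge\sigma^2+m(\tau)/\delta$ if and only if $\tau\ge\tau_*$.*

The function $\psi$ is the isotonic regression of $Z$ on $Y$, as in the score projection of [14]. Part (b) says that access to $Z$ in the wrong monotone direction does not help. The convex barrier is

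$$E_*=m(\tau_*)=\delta(\tau_*^2-\sigma^2).$$

**Remark:** In our normalization, Theorem 1 of [10] states that for $\delta>1$ and i.i.d. $\theta^*$, least squares with any sequence of convex penalties has error at least $E_*-o_P(1)$, and that this is tight. For $\delta\le1$ it gives the lower bound under a width condition. The penalties there need not be separable. This does not change $m$, because the $i$-th coordinate of $y-\operatorname{prox}_f(y)$ is always nondecreasing in $y_i$.

**Remark on attainability:** Penalized least squares approaches $E_*$ for every $\delta$. For a separable strongly convex penalty $f$, the known error formula [10, 20] gives the limit $\delta(\tau^2-\sigma^2)$ whenever $\tau,\beta>0$ and $\eta=\operatorname{prox}_{f/\beta}$ satisfy

$$\tau^2=\sigma^2+\mathbb E(\eta(Y)-\Theta)^2/\delta,\qquad \beta=1-\mathbb E\eta'(Y)/\delta .$$

Given $\tau>\tau_*$, take $\eta(y)=(1-t)(y-\psi(y))+c$ with $t>0$ small, and choose $c$ to satisfy the first equation. Stein's formula and Lemma 1 give $\mathbb E\eta'\le m(\tau)/\tau^2<\delta$, so the second equation defines $\beta>0$. Neither remark is used in our proofs.

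### 2.2 Gaussian Description of the Primal and Dual Solutions

Let $F,G:\mathbb R^p\to\mathbb R$ be convex, and let $w'\sim N(0,\eta^2I_n)$ be independent auxiliary noise. Consider the system

$$h=\nabla F(a),\quad v=\nabla G(z),\quad r=w-Xh,\quad s=w'+Xv,\quad z=X^Tr,\quad a=X^Ts.\tag{2}$$

For $w'=0$, these are the optimality conditions for minimizing $F^*(h)+G(X^T(w-Xh))$, where $F^*$ is the convex conjugate. Thus $h$ plays the role of $\theta-\theta^*$, and $v$ is the Lagrange multiplier.

**Theorem 1.** *Fix $L,\eta>0$. Suppose that $F=F_p$ and $G=G_p$ are deterministic and convex, that their gradients are $L$-Lipschitz, and that $\|\nabla F(0)\|,\|\nabla G(0)\|\le L\sqrt p$. Every subsequence has a further subsequence along which the following hold, for some constants $\alpha,\beta,\gamma\ge0$ and $2\times2$ matrices $Q,\Gamma$.*

*(a) We have $\langle r,w\rangle/n\to\beta\sigma^2$ and $\langle s,w\rangle/n\to\alpha\sigma^2$, and*

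$$\operatorname{diag}(\sigma^2,\eta^2)+\tfrac1n[h,v]^T[h,v]\to Q,\qquad \tfrac1n[r,s]^T[r,s]\to\Gamma .$$

*(b) The empirical law of $(\theta_i^*,h_i,v_i,z_i,a_i)$ converges weakly to a deterministic law, that of scalar variables $(\Theta,h,v,z,a)$ satisfying*

$$z=\beta\rho-\gamma\nu,\qquad a=\alpha\rho+\beta\nu,\qquad \rho=Z_1-h,\qquad \nu=v-Z_2.\tag{3}$$

*Here $(Z_1,Z_2)\sim N(0,Q)$ is independent of $\Theta$, and*

$$\Gamma=\operatorname{Cov}\big(\beta Z_1+\gamma Z_2,\ \alpha Z_1-\beta Z_2\big)\in\mathbb R^{2\times2}.\tag{4}$$

*For each quantity in (a), and for the empirical average of each bounded Lipschitz function in (b), any fixed deviation from the limit has probability $e^{-\Omega(p)}$.*

**Remark:** No symmetry or separability is assumed. The proof shows that $\beta^2+\alpha\gamma>0$, so (3) is a debiasing formula: $\theta+(\beta z+\gamma a)/(\beta^2+\alpha\gamma)$ is empirically distributed as $\Theta+Z_1$. We use the second-order Stein method of Bellec and Zhang [5, 6], with derivative formulas in the style of [4].

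### 2.3 Lower Bound for Symmetric Norms

Penalized least squares involves one Gaussian variable. In (3) there is a second one, $Z_2$, which is correlated with the effective noise $Z_1$ and could in principle cancel part of it. The next proposition shows that monotonicity prevents any gain. Two scalar variables are *comonotone* if $(x-x')(b-b')\ge0$ for all $(x,b),(x',b')$ in their joint support.

**Proposition 1.** *Let square-integrable variables satisfy (3), with $\Theta\sim\pi$ independent of $(Z_1,Z_2)\sim N(0,Q)$. Let $Q\succ0$, $\alpha,\beta,\gamma\ge0$ and $\alpha+\beta>0$, and define $\Gamma$ by (4). Suppose that:*

- *(C1) the pairs $(\Theta+h,a)$ and $(v,z)$ are comonotone, and $vz\ge0$;*
- *(C2) $\Xi:=Q-\operatorname{diag}(\sigma^2,0)-\delta^{-1}\mathbb E[(h,v)^T(h,v)]\succeq0$;*
- *(C3) if $\Xi_{11}=0$, then $\mathbb E[zh]=\delta(\beta\sigma^2-\Gamma_{11})$ and $\mathbb E[ah]=\delta(\alpha\sigma^2-\Gamma_{12})$.*

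*Then $Q_{11}>\tau_*^2$.*

Our main result transfers this to exact solutions of the nonsmooth program (1).

**Theorem 2.** *Let $\delta\ne1$. There is $\kappa=\kappa(\pi,\delta,\sigma)>0$ such that the following holds w.h.p. For all symmetric norms $\mathcal R,\mathcal S$, all $\lambda\ge0$ and all solutions $\hat\theta$ of (1),*

$$\frac1p\|\hat\theta-\theta^*\|^2\ \ge\ E_*+\kappa .$$

**Remark:** The proof adds a small quadratic penalty centered at $\theta^*$, a device from [10]. The link between symmetric penalties and scalar monotone maps appears in [9]. In place of a width condition, we bound the multiplier $v$ from above and below, uniformly over the norms.

**Example: $L_1$, sorted $L_1$ and $k$-support selectors.** These norms and their duals are symmetric. Theorem 2 covers them when $\lambda$, the weights or $k$ are chosen by cross-validation, or even by minimizing the realized error. In each case, one fixed convex penalized least squares estimator does strictly better.

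## 3 Dantzig Selection with Block Norms

Now let $\pi$ have finite support. We keep the signal-to-noise ratio fixed by setting $\sigma^2=\sigma_0^2/\delta$.

### 3.1 Construction of the Norms

Let $\mathcal A=\operatorname{supp}\pi\cup(-\operatorname{supp}\pi)$. Let $u\in\mathbb R^k$ be the unit vector proportional to $(1,M^{-1},\dots,M^{1-k})$, and put $t_x=\langle u,x\rangle$ for $x\in\mathcal A^k$. Choose $M=M(\pi)\ge2$ large. Then the $t_x$ are bounded by a constant, and looking at the first differing coordinate shows that they are separated by $\Delta=M^{-k}$. Set

$$k=\Big\lfloor\frac{\log\delta}{8\log M}\Big\rfloor,\qquad B=\sqrt k\max\mathcal A,\qquad \Lambda=\frac{16B^2}{\Delta^2},\qquad P=I-uu^T,$$

and define an even, 1-strongly convex function on $\mathbb R^k$ by

$$f_0(\vartheta)=\tfrac12\|\vartheta\|^2+\max_{x\in\mathcal A^k}\Big\{\Lambda\big(t_x\langle u,\vartheta\rangle-\tfrac12t_x^2\big)+2B\|P(\vartheta-x)\|\Big\}.\tag{5}$$

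Split $\theta$ into blocks $\theta_{[j]}$ of length $k$, and let $f(\theta)=\sum_jf_0(\theta_{[j]})$. Let $U\in\mathbb R^{p\times p/k}$ be block diagonal with blocks $u$. We assume that $k$ divides $p$. Otherwise the leftover coordinates become singleton blocks with penalty $\theta_i^2/2$, which affects only $o(p)$ terms.

Let $\sigma_1^2=\sigma^2/(1-1/(k\delta))$ and $T=k^{-1}\mathbb Ef_0(x+\sigma_1gu)$, with independent $x\sim\pi^{\otimes k}$ and $g\sim N(0,1)$. Since $f_0(\vartheta)\ge f_0(0)+\|\vartheta\|^2/2$, we have $T>f_0(0)/k$. Hence

$$\mathcal R(\theta)=\inf\{t>0:f(\theta/t)\le pT\},\qquad \mathcal S(z)=\|U^Tz\|+\|z\|/p\tag{6}$$

are norms. They do not depend on the data, and (1) becomes a second-order cone program of size $p\,\delta^{O(1)}$.

### 3.2 Statistical Recovery Guarantee

**Theorem 3.** *There are $C,\delta_0$, depending only on $(\pi,\sigma_0)$, such that the following holds for every $\delta\ge\delta_0$. W.h.p., every solution of (1) with the norms (6) and $\lambda=1$ satisfies*

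$$\frac1p\|\hat\theta-\theta^*\|^2\le\frac{C}{\log\delta}\,E_* .$$

**Remark:** In effect, the constraint reads one linear functional per block. That functional identifies the block, and $f_0$ fixes the other $k-1$ directions. Noise therefore enters only a $1/k$ fraction of the directions. Designing the functionals in the constraint is also the idea behind polyhedral estimates [16], and encoding a nonlinear map as the solution of a convex program goes back at least to [2].

## 4 Conclusions

For symmetric norms and $\delta\ne1$, Dantzig selectors are strictly worse than the best convex penalized least squares, however the norms are selected. For general norms they can be better by an unbounded factor. Our lower bound does not cover $\delta=1$, and its gap $\kappa$ is not explicit. Our construction needs large $\delta$ and a constraint norm that is not dual to the objective. We have not determined whether the factor $\log\delta$ is optimal.

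## A Proof of Lemma 1

**The function $\psi$.** Let $F_Y$ be the distribution function of $Y$, and put $H(t)=\mathbb E[Z\mathbf 1\{F_Y(Y)\le t\}]$. This function is continuous on $[0,1]$ and $C^1$ on $(0,1)$. So is its greatest convex minorant $\hat H$, which agrees with $H$ at $0$ and $1$. Put $\psi=\hat H'\circ F_Y$.

The set where $\hat H\circ F_Y<H\circ F_Y$ is a union of disjoint open intervals $I$. Outside them, $\psi(y)=\mathbb E[Z\mid Y=y]$. On each $I$, the function $\psi$ is constant, and

$$\mathbb E[(Z-\psi(Y))\mathbf 1\{Y\in I\}]=0,\qquad \mathbb E[(Z-\psi(Y))\mathbf 1\{Y\in I,\ Y>y\}]\le0\quad\text{for all }y.\tag{7}$$

Thus $\psi(Y)$ is a conditional expectation of $Z$, which gives the orthogonality in (a).

Outside the intervals, $y-\psi(y)=\mathbb E[\Theta\mid Y=y]$. The posterior mean is strictly increasing, since its derivative is $\operatorname{Var}(\Theta\mid Y=y)/\tau^2$. On the closure of each interval, $y-\psi(y)$ has slope one. So $y-\psi(y)$ is strictly increasing and is a proximal operator.

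**Parts (a) and (b).** First let $\varphi$ be bounded. Monotonicity in the second argument gives

$$(Z-\psi(Y))\,\varphi(Y,Z)\le(Z-\psi(Y))\,\varphi(Y,\psi(Y)).$$

Outside the intervals, the right side has conditional mean zero given $Y$. On each $I$, the function $y\mapsto\varphi(y,\psi(y))$ is nondecreasing, so its contribution is nonpositive by (7). Hence $\mathbb E[(Z-\psi(Y))\rho]\le0$. Truncation extends this to all $\rho\in L^2$, including extended-valued $\varphi$. Expanding the square gives

$$\mathbb E(Z-\rho)^2\ge\mathbb E(Z-\psi(Y))^2+\mathbb E(\rho-\psi(Y))^2 .$$

Taking $\rho=Y-\operatorname{prox}_f(Y)$ identifies the first term on the right as $m(\tau)$. This proves (a) and (b).

**Part (c).** The Bayes risk is positive, and linear shrinkage gives the upper bound. Let $\tau_1>\tau$, and apply (b) at noise level $\tau_1$ to

$$\rho=(\tau_1/\tau)\,\psi_\tau\big(Y-(1-\tau/\tau_1)Z\big).$$

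This gives $m(\tau_1)\le(\tau_1/\tau)^2m(\tau)$. Also, $\sqrt m$ is 1-Lipschitz because proximal operators are. So $\sigma^2/\tau^2+m(\tau)/(\delta\tau^2)$ decreases continuously and strictly from $\infty$ to $0$. ∎

## B Proof of Theorem 1

Put $W=[w,w']$, $V=[r,s]$, $U=[h,-v]$ and $D=\operatorname{diag}(\sigma^2,\eta^2)$, so that $V=W-XU$. We regard the rows $U_i,V_k$ as column vectors, and write $V^c,W^c,U^c$ for columns.

Here $O(x)$ denotes a quantity bounded by $x$ times a fixed polynomial in $\|X\|$ and $\|W\|/\sqrt n$. We write $O_2(x)$ for a quantity with $L^2$ norm at most $Cx$.

**Stability.** Introduce shifts $b,b'\in\mathbb R^p$ by setting $h=\nabla F(X^Ts+b)$ and $v=\nabla G(X^Tr+b')$. The system has a unique solution, because it characterizes the minimizer of the strongly convex function

$$F^*(h)+G(X^T(w-Xh)+b')-\langle X^Tw'+b,h\rangle .$$

Compare two inputs with the same $X$. By cocoercivity of $\nabla F$ and $\nabla G$, and since the terms $\pm\langle X\Delta h,X\Delta v\rangle$ cancel,

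$$L^{-1}(\|\Delta h\|^2+\|\Delta v\|^2)\le\langle\Delta h,X^T\Delta w'+\Delta b\rangle+\langle\Delta v,X^T\Delta w+\Delta b'\rangle .$$

So the solution is $O(1)$-Lipschitz in $(W,b,b')$. Comparing with the input $w=X\nabla F(0)$, $w'=-X\nabla G(0)$, for which $r=s=0$, shows that all vectors in (2) have norm $O(\sqrt n)$.

Convolving $F$ and $G$ with a smooth density on the unit ball changes their gradients by at most $L$. This change can be absorbed into $W$, so it moves the solution by $O(1)$. We may therefore assume that $F$ and $G$ are smooth.

The solution for $X+E$ solves the system for $X$ with inputs $(W-EU,E^Ts,E^Tr)$. Hence, acting on $(U,V)$,

$$\frac{\partial}{\partial X_{ki}}=-\sum_{c=1}^2U_{ic}\frac{\partial}{\partial W_{kc}}+s_k\frac{\partial}{\partial b_i}+r_k\frac{\partial}{\partial b_i'} .\tag{8}$$

It also follows that the Jacobian in $X$ of each vector in (2) has operator norm $O(\sqrt n)$, and hence Frobenius norm $O(n)$.

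**Concentration.** The convex set $\{\|X\|\le C,\ \|W\|\le C\sqrt n\}$ has probability $1-e^{-\Omega(p)}$. On this set, the normalized inner products of the vectors above are $Cn^{-1/2}$-Lipschitz in the standardized Gaussian entries. So are the empirical averages of bounded Lipschitz functions. Lipschitz extension and Gaussian concentration give exponential concentration for all of them.

Pass to a subsequence on which the medians of the inner products converge, and on which the mean empirical laws, which are tight, converge. It remains to identify the limits.

**The coefficients.** Let $H_1=X\nabla^2F\,X^T$ and $H_2=X\nabla^2G\,X^T$, both positive semidefinite. Differentiating (2) gives

$$dr=(I+H_1H_2)^{-1}(dw-H_1dw'),\qquad ds=(I+H_2H_1)^{-1}(H_2dw+dw').$$

The two inverses are transposes of each other and have positive eigenvalues. The matrices $(I+H_1H_2)^{-1}H_1$ and $(I+H_2H_1)^{-1}H_2$ are positive semidefinite. Thus $\hat K_{cd}=n^{-1}\operatorname{tr}(\partial V^c/\partial W^d)$ has the form

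$$\hat K=\begin{pmatrix}\hat\beta&-\hat\gamma\\ \hat\alpha&\hat\beta\end{pmatrix},\qquad\hat\alpha,\hat\beta,\hat\gamma\ge0 .$$

We use the second-order Stein inequality [5]. For $x\sim N(0,t^2I)$ and a smooth vector field $\phi$ for which the right side is finite,

$$\mathbb E\big(\langle x,\phi\rangle-t^2\operatorname{div}\phi\big)^2\le t^2\mathbb E\|\phi\|^2+t^4\mathbb E\|\nabla\phi\|_F^2 .\tag{9}$$

Applied to the columns of $W$, it gives $V^TW=n\hat KD+O_2(\sqrt n)$. So $\hat K$ converges in probability to a constant matrix $K$ of the same form, with entries $\alpha,\beta,\gamma$. This proves (a).

**Gaussianity.** Summing (8) over $k$ or over $i$, and using Cauchy–Schwarz for the remainders, we get

$$\frac1n\sum_k\frac{\partial V_k}{\partial X_{ki}}=-\hat KU_i+O(n^{-1/2}),\qquad \frac1n\sum_i\frac{\partial U_i}{\partial X_{ki}}=\hat NV_k+O(n^{-1/2}).\tag{10}$$

Here $\hat N=O(1)$ is the $2\times2$ matrix of normalized traces of the derivatives of $U$ in $b'$ and $b$.

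Let $x_i$ be the $i$-th column of $X$, and let $\mathbb E_i$ integrate over $x_i$ alone. The Gaussian Poincaré inequality gives $p^{-1}\sum_i\mathbb E\|V-\mathbb E_iV\|_F^2\le C$. Apply (9) in $x_i$ to the columns of $V-\mathbb E_iV$, and use (10):

$$\frac1p\sum_i\mathbb E\big\|V^Tx_i+\hat KU_i-(\mathbb E_iV)^Tx_i\big\|^2\le\frac Cn .$$

Given everything except $x_i$, the vector $(\mathbb E_iV)^Tx_i$ is centered Gaussian with covariance $(\mathbb E_iV)^T(\mathbb E_iV)/n$. This covariance tends to $\Gamma$ in $L^1$, on average over $i$. Since $V^Tx_i=(z_i,a_i)^T$, the mean empirical law of $\big(\theta_i^*,(z_i,a_i)^T+KU_i\big)$ converges to $\pi\otimes N(0,\Gamma)$.

**The covariance.** Apply (9) in the whole matrix $X$ to the fields $W^c(U^d)^T$ and $V^c(U^d)^T$. In both cases the right side of (9) is at most $Cn$. By (10),

$$W^TXU=W^TV\hat N^T+O_2(\sqrt n),\qquad V^TXU=V^TV\hat N^T-\hat KU^TU+O_2(\sqrt n).$$

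Substitute $XU=W-V$. The first identity becomes $D=DK^T(I+\hat N)^T+o_P(1)$. So $K$ is invertible and $I+\hat N\to K^{-1}$. The second identity then gives

$$\Gamma=K\Big(D+\lim\tfrac1nU^TU\Big)K^T .$$

In the limit law, define $(Z_1,-Z_2)^T=K^{-1}(z,a)^T+(h,-v)^T$. Then $(Z_1,Z_2)\sim N(0,Q)$ is independent of $\Theta$, and (3) and (4) hold. ∎

## C Proof of Proposition 1

Put $\tau^2=Q_{11}$ and $Y=\Theta+Z_1$. Then $\Theta+h=Y-\rho$, and $(Y,Z_2)$ has a density. By (C1), the differences between any two points of the joint support satisfy

$$(\Delta Y-\Delta\rho)(\alpha\Delta\rho+\beta\Delta\nu)\ge0,\qquad(\Delta\nu+\Delta Z_2)(\beta\Delta\rho-\gamma\Delta\nu)\ge0.\tag{11}$$

**Monotone representations.** First let $\beta>0$. We claim that $\Delta Y\ge0$ and $\Delta Z_2>0$ imply $\Delta\rho\ge0$. Indeed, if $\Delta\rho<0$, the first inequality in (11) forces $\Delta\nu\ge0$, and then the second fails.

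Let $\varphi(y,t)$ be the supremum of $\rho$ over support points with $Y\le y$ and $Z_2<t$. It is Borel, since its strict superlevel sets are $\sigma$-compact, and it is nondecreasing in both arguments. The claim gives $\varphi(Y,Z_2)\le\rho\le\varphi(Y,Z_2+)$. Each $\varphi(y,\cdot)$ has countably many jumps, so $\rho=\varphi(Y,Z_2)$ almost surely.

Similarly, $\Delta Y>0$ and $\Delta Z_2\le0$ imply $\Delta\nu\ge0$. Indeed, if $\Delta\nu<0$, the second inequality forces $\Delta\rho\le0$, and then the first fails. The same construction writes $\nu$ as a function of $(Y,Z_2)$ that is nondecreasing in $Y$.

Now let $\beta=0$, so that $\alpha>0$. The first inequality makes $\rho$ a nondecreasing function of $Y$ alone. If $\gamma>0$, the second makes $\nu$ a function of $Z_2$ alone.

**Case 1: $Q_{12}>0$ and $(\beta,\gamma)\ne(0,0)$.** Let $c=Q_{12}/Q_{22}>0$. Then $Z'=Z_1-cZ_2$ is independent of $(\Theta,Z_2)$ and has variance $\tau'^2<\tau^2$. Moreover,

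$$h-cv=Z'-(\rho+c\nu).$$

Given $Z_2$, the variable $\rho+c\nu$ is a nondecreasing function of $\Theta+Z'$. Lemma 1(b) yields $\mathbb E(h-cv)^2\ge m(\tau')$. Testing (C2) on $(1,-c)$ gives $\tau'^2\ge\sigma^2+m(\tau')/\delta$. Hence $\tau>\tau'\ge\tau_*$.

**Case 2: $Q_{12}\le0$ or $\beta=\gamma=0$.** Write $Z_2=(Q_{12}/\tau^2)Z_1+Z''$, with $Z''$ independent of $(\Theta,Z_1)$. Given $Z''$, the variable $\rho$ is nondecreasing in $Y$ and nonincreasing in $Z_1$. Lemma 1(b) gives

$$\tau^2=\sigma^2+\Xi_{11}+\frac{\mathbb Eh^2}{\delta}\ \ge\ \sigma^2+\Xi_{11}+\frac{m(\tau)+\mathbb E(\rho-\psi(Y))^2}{\delta}.$$

So $\tau\ge\tau_*$. Suppose that $\tau=\tau_*$. Then $\rho=\psi(Y)$ and $\Xi_{11}=0$, and hence $\Xi_{12}=0$. By Lemma 1(a),

$$\mathbb E[\rho h]=0,\qquad\mathbb E[hZ_1]=\mathbb Eh^2=\delta(\tau^2-\sigma^2).\tag{12}$$

If $\beta=0$, then $\mathbb E[ah]=0$ and $\Gamma_{12}=\alpha\gamma Q_{12}\le0$. This contradicts (C3), since $\alpha\sigma^2>0$.

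So $\beta>0$. The variable $Y-\psi(Y)$ has no atoms and is comonotone with $a$, so $a$ is almost surely a function of $Y$. By (3), so are $\nu$ and $z$. Given $Y$, the variable $v=\nu+Z_2$ takes both signs. Hence $vz\ge0$ forces $z=0$, that is, $\beta\rho=\gamma\nu$.

Since $m(\tau)<\tau^2$, the variable $\rho$ is not identically zero. Therefore $\gamma>0$, and $\nu$ and $a$ are multiples of $\rho$. As $h$ is a function of $(\Theta,Z_1)$, (12) gives

$$\delta Q_{12}=\mathbb E[hv]=\mathbb E[hZ_2]=\delta Q_{12}(1-\sigma^2/\tau^2).$$

Thus $Q_{12}=0$, and (C3) reads

$$\beta(\sigma^2-\beta\tau^2)=\gamma^2Q_{22}>0,\qquad\alpha(\sigma^2-\beta\tau^2)=-\beta\gamma Q_{22}<0 .$$

These are incompatible with $\alpha\ge0$. ∎

## D Proof of Theorem 2

Constants $c,C>0$ depend only on $(\pi,\delta,\sigma)$.

### D.1 Aligned Vectors

Call $x,b\in\mathbb R^p$ *aligned* if $\langle b,x\rangle\ge\langle b,\Pi x\rangle$ for every signed permutation $\Pi$. By the rearrangement inequality, this is equivalent to

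$$x_ib_i\ge0\quad\text{and}\quad(|x_i|-|x_j|)(|b_i|-|b_j|)\ge0\qquad\text{for all }i,j.$$

Aligned vectors satisfy $(x_i-x_j)(b_i-b_j)\ge0$. By Chebyshev's sum inequality, they also satisfy

$$\langle b,x\rangle\ge\|b\|_1\|x\|_1/p .\tag{13}$$

Let $J_b(x)=\max_\Pi\langle\Pi b,x\rangle$, which depends on $b$ only through its sorted absolute values. If $b$ and $x$ are aligned, then $b\in\partial J_b(x)$. Every element of $\partial J_b(x)$ is aligned with $x$ and has $L_1$ norm at most $\|b\|_1$. Finally, (13) gives $J_b(x)\ge\|b\|_1\|x\|_1/p$.

### D.2 Bounds on the Multiplier

**Lemma 2.** *Let $\delta\ne1$. There is $\kappa_0>0$ such that w.h.p. the following hold for every $\theta$ with $\|\theta-\theta^*\|^2\le(E_*+\kappa_0)p$, where $z=X^T(y-X\theta)$.*

*(a) $\|\theta\|_1\ge cp$.*

*(b) Let $v$ be aligned with $z$, and assume that $v$ is in the row space of $X$ if $z=0$. If some $b$ aligned with $\theta$ satisfies $\|b\|_1\le p$ and $\|Av-b\|\le\sqrt p$, then $\|v\|\le C\sqrt p$.*

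*Proof:* Since $\delta\ne1$, w.h.p. all nonzero singular values of $X$ lie in $[c,C]$.

Let $x$ be $\theta^*$, or a rotationally invariant random vector of norm at most $C\sqrt p$ w.h.p., or a sum of the two. Truncating the entries of $x$ at a fixed level $B$ gives, w.h.p.,

$$|\langle x,u\rangle|\le B\|u\|_1+\omega(B)\sqrt p\,\|u\|\quad\text{for all }u,\tag{14}$$

where $\omega(B)\to0$ as $B\to\infty$.

(a) Choose $\kappa_0$ with $E_*+\kappa_0<\mathbb E\Theta^2$. Then $2\langle\theta,\theta^*\rangle\ge\|\theta^*\|^2-\|\theta-\theta^*\|^2\ge cp$. Apply (14) with $B$ large.

(b) Put $s=Xv$ and $r=y-X\theta$. The assumptions give $\|Av\|_1\le2p$.

*The case $\delta<1$.* We use Kashin's theorem [17]: on a uniformly random subspace of codimension at least $c'p$, w.h.p. all vectors satisfy $\|u\|_1\ge c\sqrt p\|u\|$, with $c$ depending only on $c'$. It applies to both the row space and the kernel of $X$.

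From $\|X^Ts\|_1\le2p$ we get $\|s\|\le C\sqrt p$. This bounds the row-space component of $v$, which finishes the proof if $z=0$. Otherwise $r\ne0$, and (13) gives

$$c\|v\|_1\|r\|/\sqrt p\le\|v\|_1\|z\|_1/p\le\langle v,z\rangle=\langle s,r\rangle\le C\sqrt p\,\|r\| .$$

So $\|v\|_1\le Cp$. The kernel component of $v$ then has $L_1$ norm at most $Cp$, and Kashin's theorem bounds its Euclidean norm by $C\sqrt p$.

*The case $\delta>1$.* Let $h_{LS}=A^{-1}X^Tw$, so that $\|h_{LS}\|^2/p\to E_{LS}=\sigma^2\delta/(\delta-1)$. The inequality $m(\tau_*)<\tau_*^2$ gives $E_*<\tau_*^2<E_{LS}$, so we may require $E_*+\kappa_0<E_{LS}$. We have

$$\|\theta-\theta^*\|^2=\|h_{LS}-A^{-1}z\|^2\ge\|h_{LS}\|^2-2\langle A^{-1}h_{LS},z\rangle .$$

Both $h_{LS}$ and $A^{-1}h_{LS}$ are rotationally invariant, and $\|z\|\le C\sqrt p$. So (14) forces $\|z\|_1\ge cp$. By (13), (14) and $\langle b,\theta\rangle\ge0$,

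$$c\|v\|_1\le\langle v,z\rangle=\langle Av,\theta^*+h_{LS}-\theta\rangle\le\langle b,\theta^*+h_{LS}\rangle+Cp\le(B+C)p+C\omega(B)\sqrt p\,\|v\| .$$

Taking $B$ large completes the proof, once we show that w.h.p.

$$\|u\|_1+\|Au\|_1\ge c\sqrt p\,\|u\|\quad\text{for all }u.\tag{15}$$

Fix a unit vector $u$. Given $Xu$, the vector $Au$ is a translate of $n^{-1/2}\|Xu\|(I-uu^T)g$, with $g$ standard Gaussian. Anderson's inequality and Gaussian concentration give $\mathbb P(\|Au\|_1\le c_1\sqrt p)\le e^{-c_2p}$.

The unit vectors with $\|u\|_1\le c_3\sqrt p$ form a set of Gaussian width at most $(Bc_3+\omega(B))\sqrt p$, for every $B$. Fix $t>0$. By Sudakov's inequality, for $c_3$ small this set has a $t$-net of size at most $e^{c_2p/2}$. A union bound gives $\|Au\|_1\ge(c_1-t\|A\|)\sqrt p$ on the whole set. Choosing $t$ small proves (15). ∎

### D.3 Reduction to the Scalar System

Suppose that the theorem fails. Then for each $\epsilon=1/j$, the following event has probability bounded away from zero along some subsequence of $p$: some solution $\hat\theta$ of (1), for some symmetric norms and some $\lambda$, has error at most $E_*+\epsilon$. We take $j$ large, and intersect this event with the event of Lemma 2 and with $\{\|X\|\le C,\ \|w\|\le C\sqrt p\}$.

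**Step 1: Optimality conditions.** Put $h_0=\hat\theta-\theta^*$ and $z_0=X^T(y-X\hat\theta)$. The constraint is affine if $\lambda=0$. If $\lambda>0$, any least squares solution is strictly feasible. So there is $v_0$, normal to $\{\mathcal S\le\lambda\}$ at $z_0$, with $a_0:=Av_0\in\partial\mathcal R(\hat\theta)$. By symmetry, $v_0$ is aligned with $z_0$, and $a_0$ is aligned with $\hat\theta$.

Lemma 2(a) gives $\hat\theta\ne0$, so $a_0\ne0$. From now on we use only alignment. Rescale $v_0$ so that $\|a_0\|_1=p$, and if $z_0=0$, replace $v_0$ by its projection on the row space. Lemma 2(b) gives $\|v_0\|\le C\sqrt p$.

**Step 2: Removing the dependence on the norms.** Round the entries of $a_0$ and $z_0$ toward zero to multiples of $\epsilon^2$, obtaining $\bar a$ and $\bar z$. Rounding preserves alignment, so

$$\bar a\in\partial J_{\bar a}(\hat\theta),\qquad\bar z\in\partial J_{\bar z}(v_0),\qquad p/2\le\|\bar a\|_1\le p .$$

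The sorted absolute values of $\bar a/\epsilon^2$ and $\bar z/\epsilon^2$ are partitions of integers at most $Cp/\epsilon^2$. An integer $N$ has $e^{O(\sqrt N)}$ partitions. By the pigeonhole principle, $(J_{\bar a},J_{\bar z})$ equals a *deterministic* pair $(J,J')$ on a subevent $\Omega$ of probability $e^{-O_\epsilon(\sqrt p)}$.

**Step 3: Regularization.** Define

$$F=\Big(J(\theta^*+\cdot)+\tfrac\epsilon2\|\cdot\|^2\Big)^*,\qquad G=\Big(J'+\tfrac{\epsilon^2}2\|\cdot\|^2\Big)^* .$$

Their gradients are $\epsilon^{-2}$-Lipschitz, and $\nabla G(0)=0$. Moreau's decomposition gives $\|\nabla F(0)\|\le\|\theta^*\|$. So the hypotheses of Theorem 1 hold.

First solve (2) with $w'=0$, and put $\theta=\theta^*+h$. Then

$$a-\epsilon h\in\partial J(\theta),\qquad z-\epsilon^2v\in\partial J'(v).\tag{16}$$

On $\Omega$, monotonicity of subdifferentials gives

$$\langle h-h_0,\ a-\epsilon h-\bar a\rangle+\langle v-v_0,\ z-\epsilon^2v-\bar z\rangle\ge0 .$$

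The contributions of $a-a_0=A(v-v_0)$ and $z-z_0=-A(h-h_0)$ cancel, leaving

$$\epsilon\langle h,h-h_0\rangle+\epsilon^2\langle v,v-v_0\rangle\le\epsilon^2\sqrt p\,\big(\|h-h_0\|+\|v-v_0\|\big).$$

Use $2\langle x,x-x_0\rangle=\|x\|^2-\|x_0\|^2+\|x-x_0\|^2$ and complete the squares. This yields

$$\|h\|^2\le\|h_0\|^2+\epsilon\|v_0\|^2+2\epsilon p\le(E_*+C\epsilon)p .\tag{17}$$

By (16), $v$ is aligned with $z$, and $\langle v,z\rangle\ge\epsilon^2\|v\|^2$. In particular $v=0$ if $z=0$. So Lemma 2 applies to $\theta$ and $v$, with $b=a-\epsilon h$. Moreover,

$$\langle s,y\rangle=\langle v,z\rangle+\langle a,\theta\rangle\ge J(\theta)+\epsilon\langle h,\theta\rangle\ge\tfrac12\|\theta\|_1-C\epsilon p\ge cp .$$

Since $s=Xv$, we conclude, with constants independent of $\epsilon$, that

$$c\sqrt p\le\|s\|\le C\sqrt p,\qquad c\sqrt p\le\|v\|\le C\sqrt p .\tag{18}$$

Now add the noise $w'$. By the stability bound of Appendix B, we can choose $\eta\in(0,\epsilon)$, independent of $p$, so that every vector in (2) moves by at most $\epsilon\sqrt p$ when $\|w'\|\le2\eta\sqrt n$. The bounds (17) and (18) persist. The pairs $(\theta,a)$ and $(v,z)$ are within $C\epsilon\sqrt p$ of aligned pairs.

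**Step 4: Passing to the limit.** For each $j$, apply Theorem 1 along a further subsequence. Its exceptional probabilities are $e^{-\Omega(p)}$, while $\mathbb P(\Omega)\ge e^{-O_\epsilon(\sqrt p)}$. So we can select a dimension $p_j$ and one realization with two properties: Step 3 holds, and the inner products and empirical law are within $1/j$ of the limits in Theorem 1. For laws we use a fixed metric for weak convergence, defined by countably many bounded Lipschitz functions.

Let $j\to\infty$. By (17) and (18), the matrices $Q$ and $\Gamma$ stay bounded, and $Q_{22},\Gamma_{22}\ge c$. Since $Q\succeq\operatorname{diag}(\sigma^2,0)$, we have $\det Q\ge\sigma^2Q_{22}\ge c$. By (4), the constants $\alpha,\beta,\gamma$ stay bounded, and $\alpha+\beta\ge c$. The laws of $(\Theta,Z_1,Z_2,h,v)$ are tight.

Take a subsequence along which all these objects converge. The limit satisfies (3) and (4), with $Q\succ0$ and $\alpha+\beta>0$, and the selected empirical laws converge to its $(\Theta,h,v,z,a)$ marginal. We check the conditions of Proposition 1.

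- (C1) holds because comonotonicity and the sign condition are closed under weak limits.
- (C2) is Fatou's lemma, applied to the square of each linear combination of $h$ and $v$.
- For (C3), suppose that $\Xi_{11}=0$. Then the empirical second moments of $h$ converge to $\mathbb Eh^2$, so $h^2$ is uniformly integrable. Since $a$ and $z$ have bounded second moments, $ah$ and $zh$ are uniformly integrable too. Now pass to the limit in
$$\langle z,h\rangle=\langle r,w\rangle-\|r\|^2,\qquad\langle a,h\rangle=\langle s,w\rangle-\langle s,r\rangle .$$

Proposition 1 gives $Q_{11}>\tau_*^2$. But (17) gives $Q_{11}\le\sigma^2+E_*/\delta=\tau_*^2$, a contradiction. ∎

## E Proof of Theorem 3

Constants $c,C$ depend only on $(\pi,\sigma_0)$, and $\delta$ is large and fixed. We construct a feasible point and an approximate dual certificate for it.

**The subdifferential.** Let $x\in\mathcal A^k$ and $|\zeta|\le\Delta/4$. At $\vartheta=x+\zeta u$, the term indexed by $x$ in (5) exceeds the term indexed by $x'\ne x$ by

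$$\tfrac\Lambda2\big[(t_x+\zeta-t_{x'})^2-\zeta^2\big]-2B\|P(x-x')\|\ \ge\ \Lambda\Delta^2/4-4B^2=0 .$$

So $x$ attains the maximum. Since $\|Px\|\le B$,

$$\big((1+\Lambda)t_x+\zeta\big)u+e\in\partial f_0(x+\zeta u)\qquad\text{whenever }e\perp u\text{ and }\|e\|\le B.\tag{19}$$

**A feasible point.** Let $X_U=XU$, and put

$$\zeta=(X_U^TX_U)^{-1}X_U^Tw,\qquad\theta^\circ=\theta^*+U\zeta .$$

Then $U^TX^T(y-X\theta^\circ)=0$, so $\theta^\circ$ is feasible w.h.p. The vector $\zeta$ is rotationally invariant and independent of $\theta^*$, and $k\|\zeta\|^2/p\to\sigma_1^2\le2\sigma^2$. Hence $\zeta=(1+o_P(1))\sigma_1g$ for a standard Gaussian vector $g$ independent of $\theta^*$. The law of large numbers gives $f(\theta^\circ)/p\to T$.

**The certificate.** Define

$$b_j=(1+\Lambda)\langle u,\theta^*_{[j]}\rangle+\zeta_j,\qquad q=(X_U^TX_U)^{-1}b,\qquad a=X^TX_Uq .$$

Then $U^Ta=b$. The matrix $X(I-UU^T)$ is independent of $(\theta^*,X_U,w)$. Conditionally on the latter, the vectors $Pa_{[j]}$ are therefore i.i.d. $N(0,\varsigma^2P)$. Since $\Delta\ge\delta^{-1/8}$, w.h.p.

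$$\varsigma^2=\|X_Uq\|^2/n\le4\|b\|^2/n\le C\Lambda^2/\delta\le Ck^2\delta^{-1/2}.$$

By (19), $a_{[j]}\in\partial f_0(\theta^\circ_{[j]})$ unless $|\zeta_j|>\Delta/4$ or $\|Pa_{[j]}\|>B$. These exceptions have limiting frequencies at most $2e^{-c\delta^{3/4}}$ and $2ke^{-c\sqrt\delta/k^2}$. For every block, the distance from $a_{[j]}$ to $\partial f_0(\theta^\circ_{[j]})$ is at most $C(\Lambda+|\zeta_j|+\|Pa_{[j]}\|)$. The law of large numbers and Cauchy–Schwarz give, w.h.p.,

$$d^2:=\operatorname{dist}^2\big(a,\partial f(\theta^\circ)\big)\le p\,e^{-\delta^{1/4}} .\tag{20}$$

Every feasible $\theta$ also satisfies

$$\langle a,\theta-\theta^\circ\rangle=-\langle q,U^TX^T(y-X\theta)\rangle\ge-\|q\|=-o_P(p).\tag{21}$$

**The error.** Fix $e>0$. Since $f(0)/p=f_0(0)/k<T$, convexity gives, w.h.p.,

$$f\Big(\frac{\theta^\circ}{1+e}\Big)\le\frac{f(\theta^\circ)+ef(0)}{1+e}<pT .$$

Hence $\mathcal R(\hat\theta)\le\mathcal R(\theta^\circ)\le1+o_P(1)$. For fixed $\delta$, the set $\{\mathcal R\le2\}$ has radius $O(\sqrt p)$, and $f$ is $O(\sqrt p)$-Lipschitz on it. So $f(\hat\theta)\le f(\theta^\circ)+o_P(p)$, uniformly over the solutions. Strong convexity and (21) then give

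$$\tfrac12\|\hat\theta-\theta^\circ\|^2\le d\,\|\hat\theta-\theta^\circ\|+o_P(p).$$

Together with (20) and $\sigma^2=\sigma_0^2/\delta$, this yields, w.h.p.,

$$\frac1p\|\hat\theta-\theta^*\|^2\le\frac{4\sigma^2}k+8e^{-\delta^{1/4}}+o_P(1)\le\frac{C\sigma^2}{\log\delta}.$$

Finally, $\sigma^2\le\tau_*^2\le\sigma^2\delta/(\delta-1)\le1$ for large $\delta$. Lemma 1(c) gives $E_*=m(\tau_*)\ge m(1)\tau_*^2\ge m(1)\sigma^2$, where $m(1)>0$ depends only on $\pi$. ∎
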